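\documentclass[11pt]{article}
\usepackage[textwidth=6.5in,textheight=8.6in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\Re}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\Large\bf A Second-Order Method of Multipliers with a Cone-Independent Global Rate for Convex Programs with Gaussian Equality Constraints}
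\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the global behavior of a second-order method of multipliers on convex conic programs in $\Re^n$ with $m$ Gaussian equality constraints, where $n$ is large and $m/n$ is bounded away from $0$ and $1$. The convex objective and the conic constraints are deterministic and otherwise arbitrary. The method keeps the penalty parameter fixed and takes its Newton directions from a Gaussian average of the subproblem solution. Its scalar parameters are defined in advance by Gaussian integrals of the deterministic data. For any $\delta\in[n^{-1/100},1/2]$, we prove that, with high probability, a relative KKT residual of $2\delta$ is reached after $3\log_2(1/\delta)+O(1)$ linear systems, provided that a KKT pair exists. The bound is the same for all cones. It needs no strict complementarity, nondegeneracy, second-order condition, error bound or semismoothness. The reason is that the method tracks Newton's iteration for one scalar equation $\phi(t)=t$, where $\phi$ is a probability generating function. For smooth strongly convex problems with bounded condition number, we also show that, as $n\to\infty$, no method using a fixed number of projections onto the constraint subspace can outperform the fixed-point iteration for the same equation.
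\end{abstract}

{\small
\noindent{\bf Keywords.} second-order method of multipliers, augmented Lagrangian method, global convergence rate, average-case analysis, conic programming, Gaussian smoothing

\smallskip
\noindent{\bf AMS Subject Classification.} Primary 65K05, 90C25; Secondary 90C22, 90C60, 60D05}

\section{Introduction}

Consider the convex conic optimization problem
\begin{equation}\label{op}
\min_{x\in\Re^n} f(x)\quad\mbox{s.t.}\quad Ax=A\hat x,\quad G(x)\in K,
\end{equation}
where $K$ is a closed convex cone, and the sum of $f$ and the indicator function of $\{x\mid G(x)\in K\}$ is closed, proper and convex. The data $f$, $G$, $K$ and $\hat x$ are given and deterministic, while $A\in\Re^{m\times n}$ has independent standard normal entries. The point $\hat x$ need not satisfy the conic constraint. After a translation by $\hat x$, the problem reads
\begin{equation}\label{sub}
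\min_{x\in\Re^n} h(x)\quad\mbox{s.t.}\quad x\in L:=\ker A,
\end{equation}
where $h$ is an arbitrary closed proper convex function and $L$ is a uniformly distributed subspace of codimension $m$. A constraint $Ax=b$ with an independent standard normal vector $b$ also leads to \eqref{sub}, once a variable fixed at $1$ is added. Thus \eqref{sub} includes Todd's random linear programs \cite{todd}, with the generating primal and dual points as part of the input, and the random cone programs of \cite{almt}. A Karush-Kuhn-Tucker (KKT) pair of \eqref{sub} is a pair $(x,\lambda)\in L\times L^\perp$ with $\lambda\in\partial h(x)$.

Let $P$ be the orthogonal projector onto $L$. For a penalty parameter $c>0$, the augmented Lagrangian is
$$
\cL_c(x,\lambda):=h(x)-\langle\lambda,x\rangle+\frac c2\|x-Px\|^2,\qquad \lambda\in L^\perp .
$$
We use the \emph{method of multipliers} in Spingarn's proximal form \cite{spingarn}. Given $(\bar x,\lambda)\in L\times L^\perp$, it minimizes $\cL_c(x,\lambda)+\frac c2\|Px-\bar x\|^2$ over $x$. With $z:=\bar x+\lambda/c$, the minimizer is
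$$
x=p(z):=\argmin_{x'}\Big\{h(x')+\frac c2\|x'-z\|^2\Big\},
$$
and the first-order update is
\begin{equation}\label{first}
\bar x\leftarrow Px,\qquad \lambda\leftarrow\lambda-c(x-Px).
\end{equation}
For every $z$, the pair $x=p(z)$, $\lambda'=c(z-x)$ satisfies $\lambda'\in\partial h(x)$ and
\begin{equation}\label{res}
\|p(z)-Pz\|^2=\dist(x,L)^2+c^{-2}\dist(\lambda',L^\perp)^2 .
\end{equation}
So the KKT system is the equation $p(z)=Pz$, and a second-order update is a Newton step for it.

The method of multipliers is due to Hestenes \cite{hestenes} and Powell \cite{powell}. Rockafellar \cite{rock} proved its global convergence for convex problems, and a linear rate under a Lipschitz stability condition on the solution. Second-order updates go back to Buys \cite{buys}; see also Bertsekas \cite{bertsekas}. Chen, Zhu and Zhao \cite{czz} gave a unified analysis of such an update for nonlinear programming (NLP), nonlinear second-order cone programming (NLSOCP) and nonlinear semidefinite programming (NLSDP). They proved local superlinear convergence with a fixed penalty parameter and without convexity, assuming constraint nondegeneracy and the strong second-order sufficient condition. They left the global behavior open. In particular, a local theorem does not say whether the second-order update helps before the iterates enter a neighborhood whose size depends on the instance.

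The classical global bounds for Newton-type methods depend on the dimension. Interior-point methods need $O(\sqrt{\vartheta}\log(1/\delta))$ iterations for a cone with barrier parameter $\vartheta$ \cite{nn}, and a polynomial bound for a smoothing Newton method over symmetric cones was recently obtained in \cite{dai}. For random linear programs, Ye \cite{ye}, Anstreicher et al.\ \cite{ajpy} and Xiong \cite{xiong} bound the number of iterations needed to identify an exact solution by polynomials in the dimension. For general Lipschitz convex functions, Gaussian smoothing reduces the number of sequential rounds \cite{dbw,bubeck}, but the resulting bounds remain polynomial in $n$ and $1/\delta$.

In this paper, we show that, on \eqref{sub}, a suitable second-order update has a global linear rate that does not depend on $h$ at all. To each $h$ and each admissible choice of parameters we attach a power series $\phi$ with nonnegative coefficients, $\phi(1)=1$ and $\phi'(1)\le1$. Let $t_k$ be the Newton iterates and $s_k$ the fixed-point iterates for $\phi(t)=t$, both started at $0$. For large $n$, with $m/n$ bounded away from $0$ and $1$, the following hold with high probability.
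\begin{itemize}
\item Suppose that the penalty parameter and a radius $R$ solve two scalar equations. Then, for any $\eps\in[n^{-1/30},1/2]$, the residual $\|p(z)-Pz\|$ falls below $2\eps R$ within $\lceil\log_2(1/\eps)\rceil$ Newton steps (Theorem \ref{main}).
\item If $h$ is smooth and strongly convex with bounded condition number, the relative error after $k$ steps is $\sqrt{1-t_k}\le 2^{-k/2}$, up to $O(\eps)$ (Theorem \ref{law}). Every method that uses a fixed number $k$ of products with $P$ has relative error at least $\sqrt{1-s_k}-o(1)$ (Theorem \ref{lower}). For a slightly regularized linear program, $\sqrt{1-s_k}\ge1/(k+1)$ over a long range of $k$.
\item For an arbitrary $h$, a small regularization makes the scalar equations solvable. If a KKT pair exists, then $3\log_2(1/\delta)+O(1)$ Newton steps give a relative KKT residual of $2\delta$, for any $\delta\in[n^{-1/100},1/2]$ (Theorem \ref{general}).
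\end{itemize}
We know of no earlier bound on the number of Newton steps that is logarithmic in the accuracy and uniform over all cones. The bounds count linear systems, not arithmetic operations, and they take the scalar parameters as given; see Remark \ref{cost}.

Several ingredients come from elsewhere. Smoothing a projection by convolution is familiar from Chen and Mangasarian \cite{cm}. The recursion $s_{k+1}=\phi(s_k)$ is a form of state evolution for approximate message passing \cite{bolthausen,bm,bmn,vamp}, and our lower bound is in the spirit of Celentano et al.\ \cite{cmw}. Orthogonal steps of prescribed length were used by Subag \cite{subag} and Montanari \cite{montanari}. That Newton's method eventually gains one bit per step on strongly connected monotone polynomial systems was shown by Esparza et al.\ \cite{ekl}. The main new step here is Proposition \ref{density}. It says that a Newton direction is nearly uniformly distributed once its primal and dual parts are normalized separately, whatever the Hessian is.

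The paper is organized as follows. Section \ref{sec2} collects the preliminaries. Section \ref{sec3} presents the method and proves its rate under one abstract assumption. Section \ref{sec4} verifies this assumption in the strongly convex case, and Section \ref{sec5} treats general convex conic programs. Section \ref{sec6} contains the comparison with first-order updates, and Section \ref{sec7} concludes. Two probabilistic propositions are proved in the appendices.

\section{Notation and preliminaries}\label{sec2}

\subsection{Notation}
We fix $\theta_0\in(0,1/2]$ and assume throughout that
$$
\theta:=m/n\in[\theta_0,1-\theta_0].
$$
We write $\gamma:=1-\theta$ and $\nu:=\sqrt{\theta\gamma}\le1/2$. Unless stated otherwise, the constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\theta_0$, and ``$n$ is large'' means that $n$ exceeds a number depending only on $\theta_0$. The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the Jacobian by $\cJ$. The letter $\xi$ always stands for a vector with law $N(0,I/n)$, so that $\E\|\xi\|^2=1$.

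The mapping $p$ is the gradient of a convex function, $0\preceq\cJ p\preceq I$ almost everywhere, and $p$ is firmly nonexpansive:
\begin{equation}\label{firm}
\big\langle p(z)-p(z'),\,(z-p(z))-(z'-p(z'))\big\rangle\ge0,\qquad\forall z,z'.
\end{equation}

\subsection{Gaussian inequalities}
We use three standard facts.
\begin{itemize}
\item[(G1)] (Integration by parts.) If $F:\Re^n\to\Re^n$ is Lipschitz, then $\E[F(\xi)\xi^T]=\E\,\cJ F(\xi)/n$.
\item[(G2)] (\cite[Theorem 2.2]{pisier}.) If $X$ is a locally Lipschitz real function of finitely many independent copies of $\xi$ and $\omega\ge2$, then
$\|X-\E X\|_{L^\omega}\le C\sqrt{\omega/n}\,\big\|\,\|\nabla X\|\,\big\|_{L^\omega}$.
By Markov's inequality, $|X-\E X|$ exceeds $\mathrm e$ times this bound with probability at most $\mathrm e^{-\omega}$.
\item[(G3)] (\cite[Theorem 4.1]{tropp}.) If $M_1,\dots,M_n$ are symmetric $n\times n$ matrices with $\|\sum_iM_i^2\|\le n$, then $\mathbb P(\|\sum_i\xi_{(i)}M_i\|\ge s)\le2n\,\mathrm e^{-s^2/2}$, where the $\xi_{(i)}$ are the coordinates of $\xi$.
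\end{itemize}

\subsection{Newton's method for generating functions}
\begin{lemma}\label{scalar}
Let $\phi(t)=\sum_{j\ge0}a_jt^j$ with $a_j\ge0$, $\phi(1)=1$ and $\phi'(1)\le1$, and put $\psi(t):=\phi(t)-t$. Then $0\le\psi(t)\le1-t$ on $[0,1]$. If $\psi(t)>0$, then $\Delta:=\psi(t)/(1-\phi'(t))$ is well defined, and
$$
\max\{\psi(t),(1-t)/2\}\le\Delta\le1-t,\qquad \psi(t+\Delta)\le\psi(t)/4 .
$$
\end{lemma}
\begin{proof}
The function $\chi:=1-\phi'$ is concave and nonincreasing with values in $[0,1]$, and $\psi(t)=\int_t^1\chi$. Hence $\frac12(1-t)\chi(t)\le\psi(t)\le(1-t)\chi(t)$, which gives all the claims but the last.

Write $\chi(t+\Delta)=x\chi(t)$ with $x\in[0,1]$. On $[t,t+\Delta]$, the graph of $\chi$ lies above its chord, so $\psi(t+\Delta)\le\psi(t)(1-x)/2$. This suffices if $x\ge1/2$. On $[t+\Delta,1]$, the graph lies below the extension of the chord, so $\psi(t+\Delta)\le\psi(t)x^2/(2(1-x))$ if $x<1$. This suffices if $x\le1/2$.
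\end{proof}

\section{A second-order method of multipliers}\label{sec3}

The method uses the penalty parameter $c$ and a radius $R$. They are tied to $h$ by the following assumption, which does not involve $A$.

\begin{assumption}\label{ass}
The numbers $c>0$ and $R>0$ satisfy
$$
{\bf(i)}\ \ \E\langle p(R\xi),R\xi\rangle=\theta R^2,\qquad\qquad
{\bf(ii)}\ \ \E\langle p(R\xi),R\xi-p(R\xi)\rangle=0 .
$$
\end{assumption}

By (G1), condition (i) says that $\E\tr\cJ p(R\xi)=m$. For $t\in[0,1]$, define
$$
p_t(z):=\E\,p(z+R\sqrt{1-t}\,\xi),\qquad F_t(z):=p_t(z)-\theta z,\qquad F:=F_1,
$$
and
\begin{equation}\label{phi}
\phi(t):=\frac{\E\|F_t(R\sqrt t\,\xi)\|^2}{\nu^2R^2},\qquad \psi(t):=\phi(t)-t .
\end{equation}
Each $F_t$ is $1$-Lipschitz, and it is smooth if $t<1$. Replacing $h$ by $h(R\,\cdot)/R^2$, we may take $R=1$ in the proofs.

\begin{lemma}\label{gen}
Suppose that Assumption \ref{ass} holds. Then $\phi$ satisfies the hypotheses of Lemma \ref{scalar}. Moreover, with $z=R\sqrt t\,\xi$ and $J=\cJ p(R\xi)$,
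\begin{itemize}
\item[\rm(a)] $\E\tr\cJ F_t(z)=0$ and $\E\|\cJ F_t(z)\|_F^2=n\nu^2\phi'(t)$;
\item[\rm(b)] $n\nu^2(1-\phi'(1))=\E\tr(J-J^2)$;
\item[\rm(c)] $\E\|F(z)-F_t(z)\|^2\le\nu^2R^2\psi(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\nu^2a_j$ be the squared $L^2$ norm of the component of degree $j$ in the Hermite expansion of $F(\xi)$. The mapping $\xi\mapsto F_t(\sqrt t\,\xi)$ is obtained from $F$ by the Ornstein-Uhlenbeck operator, which multiplies this component by $t^{j/2}$. Hence $\phi(t)=\sum_ja_jt^j$ and $\E\|\cJ F_t(z)\|_F^2=n\nu^2\sum_jja_jt^{j-1}$. Also, $\E\,\cJ F_t(z)=\E J-\theta I$ has trace zero. This proves (a). Part (b) follows by expanding $\tr(J-\theta I)^2$, and it gives $\phi'(1)\le1$. Assumption \ref{ass} implies $\E\|p(\xi)\|^2=\theta$, so $\nu^2\phi(1)=\theta-\theta^2=\nu^2$.

For (c), let $z':=z+\sqrt{1-t}\,\xi'$ with an independent copy $\xi'$ of $\xi$. By \eqref{firm} and (G1),
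$$
\E\|p(z')-p(z)\|^2\le\E\langle p(z')-p(z),z'-z\rangle=(1-t)\theta .
$$
The left-hand side equals $\theta-\E\|p_t(z)\|^2+\E\|p_t(z)-p(z)\|^2$. By (a) and (G1), $\E\|p_t(z)\|^2=\theta^2t+\nu^2\phi(t)$. Substitution gives (c).
\end{proof}

Given a tolerance $\eps\in(0,1/2]$, run Newton's method on $\phi(t)=t$:
\begin{equation}\label{sched}
t_0:=0,\qquad \Delta_k:=\frac{\psi(t_k)}{1-\phi'(t_k)},\qquad t_{k+1}:=t_k+\Delta_k .
\end{equation}
Stop at the first index $\bar k$ with $\psi(t_{\bar k})\le\eps^2$. Lemma \ref{scalar} shows that
\begin{equation}\label{rates}
\psi(t_k)\le4^{-k},\qquad 1-t_k\le2^{-k},\qquad \bar k\le\lceil\log_2(1/\eps)\rceil,
\end{equation}
and that $\Delta_k\ge\psi(t_k)>\eps^2$ for $k<\bar k$. Put $\eta:=\eta_0\eps^{10}$, where $\eta_0\in(0,1)$ is a small constant depending only on $\theta_0$. It is fixed in the proof of Theorem \ref{main}.

\begin{algorithm}[ht]
\caption{A second-order method of multipliers for problem \eqref{sub}.}\label{alg}
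Set $z^0:=0$ and $E_0:=\Re^n$, and let $\Pi_k$ denote the orthogonal projector onto $E_k$. For $k=0,\dots,\bar k-1$:
\begin{itemize}
\item[\bf1.] from $h$, $z^k$ and possibly fresh random numbers, compute a vector $\hat p_k$ and a symmetric matrix $\hat J_k$ with
$$
\|\hat p_k-p_{t_k}(z^k)\|\le\eta R,\qquad\|\hat J_k-\cJ p_{t_k}(z^k)\|\le\eta,\qquad n^{-1}I\preceq\hat J_k\preceq(1-n^{-1})I;
$$
\item[\bf2.] draw $b_k$ uniformly from the ball in $E_k$ with center $\Pi_k\hat p_k$ and radius $\eta R$, and solve
\begin{equation}\label{newton}
\Pi_k(P-\hat J_k)Z_k=b_k,\qquad Z_k\in E_k;
\end{equation}
\item[\bf3.] let $e_k$ and $e_k'$ be the unit vectors along $PZ_k$ and $Z_k-PZ_k$, and set
$$
g_k:=\sqrt\theta\,e_k+\sqrt\gamma\,e_k',\qquad z^{k+1}:=z^k+R\sqrt{\Delta_k}\,g_k,\qquad E_{k+1}:=E_k\cap\{e_k,e_k'\}^\perp .
$$
\end{itemize}
\end{algorithm}

\begin{remark}
The space $E_k$ is invariant under $P$ and orthogonal to $z^k$. So, up to the perturbations, \eqref{newton} is the Newton system for $p_{t_k}(z)=Pz$ at $z^k$, restricted to $E_k$. It is nonsingular, because $P-I/2$ is one half of an isometry and $\|\hat J_k-I/2\|\le1/2-1/n$. The vectors $e_k,e_k'$ are almost surely well defined when $n$ is large.

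Step 3 moves the primal estimate $Pz^k$ and the multiplier $c(z^k-Pz^k)$ along their Newton directions, with prescribed step lengths. With $p$ in place of $p_{t_k}$, no restriction and unit steps, one would obtain the usual generalized Newton update, which is the counterpart for \eqref{first} of the update in \cite{czz}.
\end{remark}

The analysis rests on two propositions. In both, Assumption \ref{ass} holds with $R=1$, $n$ is large and $\eps\ge n^{-1/30}$. Let $\cH_k$ be the $\sigma$-field generated by $\hat p_j,\hat J_j$ for $j\le k$ and by $PZ_j,\,Z_j-PZ_j$ for $j<k$. The first proposition is proved in Appendix \ref{appA}.

\begin{proposition}\label{density}
Given $\cH_k$, the vector $g_k$ has a density with respect to the uniform distribution on the unit sphere of $E_k$. The $L^2$ norm of this density is at most $\exp(C\log^3n)$.
\end{proposition}

Thus the iterates behave like a Brownian motion observed at the times $t_k$, and the vectors
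$$
y_k:=F_{t_k}(z^k)
$$
behave like a martingale. We split its increments into linear parts $u_k$ and remainders $v_k$:
\begin{equation}\label{uv}
u_k:=\sqrt{\Delta_k}\,\cJ F_{t_k}(z^k)g_k,\qquad v_0:=y_0,\qquad v_{k+1}:=y_{k+1}-y_k-u_k .
\end{equation}
Note that $\|z^k\|^2=t_k$, $\|u_k\|\le1$ and $\|y_k\|\le\E\|F(\xi)\|+2\le3$. The second proposition is proved in Appendix \ref{appB}.

\begin{proposition}\label{gram}
With probability at least $1-\exp(-n^{1/11})$, the following hold for all indices for which they are defined:
\begin{itemize}
\item[\rm(a)] any two distinct members of the list $v_0,\dots,v_{\bar k},u_0,\dots,u_{\bar k-1},g_0,\dots,g_{\bar k-1}$ have inner product in $[-\eta,\eta]$;
\item[\rm(b)] $\big|\|v_k\|^2-\nu^2\psi(t_k)\big|\le\eta$ and $\big|\|u_k\|^2-\nu^2\phi'(t_k)\Delta_k\big|\le\eta$;
\item[\rm(c)] $\|u_k-\Pi_ku_k\|$, $|\langle u_k,\Pi_ky_k\rangle|$ and $|\langle g_k,y_k\rangle|$ are at most $\eta$;
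\item[\rm(d)] $\|F(z^k)-y_k\|\le\nu\sqrt{\psi(t_k)}+\eta$.
\end{itemize}
\end{proposition}

We can now prove the global rate.

\begin{theorem}\label{main}
Let $h$ be any closed proper convex function for which Assumption \ref{ass} holds. Let $n$ be large and $\eps\in[n^{-1/30},1/2]$. With probability at least $1-\exp(-n^{1/11})$, Algorithm \ref{alg} satisfies
$$
\|p(z^k)-Pz^k\|\le\big(\sqrt{\psi(t_k)}+\eps\big)R\le(2^{-k}+\eps)R,\qquad k=0,\dots,\bar k .
$$
In particular, the residual is at most $2\eps R$ after $\bar k\le\lceil\log_2(1/\eps)\rceil$ iterations.
\end{theorem}

\begin{proof}
Take $R=1$ and work on the event of Proposition \ref{gram}; the labels (a)--(d) refer to it. Let $T:=P-\theta I$, so that $p(z)-Pz=F(z)-Tz$, and let $q_k:=\sqrt\gamma\,e_k-\sqrt\theta\,e_k'$. The vectors $g_j,q_j$ with $j<k$ form an orthonormal basis of $E_k^\perp$, and
\begin{equation}\label{rot}
\sqrt\theta\,e_k=\theta g_k+\nu q_k,\qquad\sqrt\gamma\,e_k'=\gamma g_k-\nu q_k,\qquad Tg_k=\nu q_k .
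\end{equation}
Define $r_k:=\nu\sqrt{\Delta_k}\,q_k-v_k-u_k$ and $\Lambda_k:=\sum_{j<k}\|r_j\|$. By \eqref{uv} and \eqref{rot},
\begin{equation}\label{tele}
y_k-Tz^k=v_k-\sum_{j<k}r_j .
\end{equation}
We show that, if $\eta_0$ is small, $k<\bar k$ and $\Lambda_k\le\nu\eps/10$, then
\begin{equation}\label{rec}
\Lambda_{k+1}\le5\Lambda_k+C\sqrt\eta\,\eps^{-3/2}.
\end{equation}
The constants below do not depend on $\eta_0$.

\smallskip
{\bf Step 1: the right-hand side is close to $v_k$.}
For $j<k$, (b) and Lemma \ref{scalar} give
$$
\|v_k\|^2\le\nu^2\psi(t_j)/4+\eta\le\nu^2\psi(t_j)\le\nu^2\Delta_j .
$$
By (a), $\nu\sqrt{\Delta_j}\,|\langle v_k,q_j\rangle|\le2\eta+\|v_k\|\|r_j\|$ and $|\langle v_k,g_j\rangle|\le\eta$. Therefore $\|v_k-\Pi_kv_k\|\le\Lambda_k+C\bar k\eta/\eps$. Since $\Pi_kz^k=0$, we have $\|b_k-\Pi_ky_k\|\le2\eta$. Applying $\Pi_k$ to \eqref{tele} and using $\bar k\le1/\eps$, we obtain
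\begin{equation}\label{bv}
\|b_k-v_k\|\le2\Lambda_k+C\eta/\eps^2 .
\end{equation}
As $\psi(t_k)>\eps^2$, it follows that $\|v_k\|\ge0.9\,\nu\eps$ and $\|b_k\|\ge\nu\eps/2$.

\smallskip
{\bf Step 2: the separate normalization does no harm.}
We drop the index $k$ and let $J$ be the compression of $\hat J_k$ to $E_k$. There are $\ell>0$ and $\tau\in(-1,1)$ such that
$$
Z=\ell(1+\tau)\sqrt\theta\,e+\ell(1-\tau)\sqrt\gamma\,e'.
$$
The affine mapping $\pi(Z'):=b+JZ'$ is firmly nonexpansive on $E_k$, and $\pi(Z)=PZ$ by \eqref{newton}. Put
$$
w:=b/\ell+(J-\theta I)g-\nu q .
$$
By \eqref{rot}, $\pi(\ell g)=\ell(\sqrt\theta\,e+w)$. Inequality \eqref{firm} for $\pi$ at the points $Z$ and $\ell g$ reads
$$
0\le\ell^2\big\langle\tau\sqrt\theta\,e-w,\ w-\tau\sqrt\gamma\,e'\big\rangle=\ell^2\big(\tau\langle g,w\rangle-\|w\|^2\big).
$$
Hence $\|w\|^2\le|\langle g,w\rangle|$. In particular $\|w\|\le1$, so that $\|b\|/\ell\le5/2$ and $1/\ell\le C/\eps$. By (c), $|\langle g,b\rangle|\le3\eta$. By (a),
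$$
|\langle g,(J-\theta I)g\rangle|\le\eta+|\langle g,u\rangle|/\sqrt\Delta\le2\eta/\eps .
$$
Thus $\|w\|^2\le C\eta/\eps$. Multiplying the definition of $w$ by $\sqrt\Delta$ and using (c), we get
\begin{equation}\label{dir}
\nu\sqrt\Delta\,q=\beta\,\frac b{\|b\|}+u+O\big(\sqrt{\eta/\eps}\big),\qquad\beta:=\sqrt\Delta\,\|b\|/\ell\in[0,5/2].
\end{equation}

\smallskip
{\bf Step 3: the prescribed step length is correct.}
By (c), $|\langle b,u\rangle|/\|b\|\le C\eta/\eps$. Taking squared norms in \eqref{dir} gives $\nu^2\Delta=\beta^2+\|u\|^2+O(\sqrt{\eta/\eps})$. On the other hand, \eqref{sched} and (b) give $\nu^2\Delta=\|v\|^2+\|u\|^2+O(\eta)$. Since $\|v\|\ge0.9\,\nu\eps$, we conclude that $|\beta-\|v\||\le C\sqrt\eta\,\eps^{-3/2}$. Moreover, $\big\|\,\|v\|b/\|b\|-v\big\|\le2\|b-v\|$. Now \eqref{dir} and \eqref{bv} yield $\|r_k\|\le4\Lambda_k+C\sqrt\eta\,\eps^{-3/2}$, which is \eqref{rec}.

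\smallskip
Since $\Lambda_0=0$ and $5^{\bar k}\le5\eps^{-5/2}$, induction with \eqref{rec} gives
$$
\Lambda_k\le C\sqrt\eta\,\eps^{-4}=C\sqrt{\eta_0}\,\eps\le\nu\eps/10,\qquad k\le\bar k,
$$
once $\eta_0$ is small enough. Finally, by \eqref{tele}, (b) and (d),
$$
\|F(z^k)-Tz^k\|\le\|F(z^k)-y_k\|+\|v_k\|+\Lambda_k\le2\nu\sqrt{\psi(t_k)}+\eps .
$$
The theorem follows from $2\nu\le1$ and \eqref{rates}.
\end{proof}

\begin{remark}\label{cost}
The numbers $c$, $R$ and $t_k$ depend only on $h$, $m$ and $n$. We take them as given and do not analyze their computation. The averages in Step 1 are explicit for linear programming. In general, sample means over $O(\eta^{-2}\log n)$ independent evaluations of $p$ and $\cJ p$ meet the tolerances with high probability, and the eigenvalue bounds are then enforced by mixing with $I/2$. These evaluations can be made in parallel. So one iteration consists of one round of subproblems and one linear system. We make no claim that the total work is smaller than that of a first-order method, and we have not optimized the exponents.
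\end{remark}

\section{The strongly convex case}\label{sec4}

We say that $h$ has condition number at most $\kappa$ if, for some $\mu>0$, it is $\mu$-strongly convex and has a $\kappa\mu$-Lipschitz gradient. If $\nabla h(0)=0$, then $(0,0)$ is a KKT pair for every $L$, so we exclude this case.

\begin{lemma}\label{exist}
Suppose that $h$ has condition number at most $\kappa$ and $\nabla h(0)\ne0$. Then some pair $(c,R)$ satisfies Assumption \ref{ass}. For any such pair, $\alpha I\preceq\cJ p\preceq(1-\alpha)I$ almost everywhere, where $\alpha:=\theta_0/\kappa$.
\end{lemma}
\begin{proof}
We have $\frac c{c+\kappa\mu}I\preceq\cJ p\preceq\frac c{c+\mu}I$. Put $c_1:=\mu\theta/\gamma$ and $c_2:=\kappa c_1$. Condition (i) forces $c\in[c_1,c_2]$, and on this interval the stated bounds on $\cJ p$ hold.

The difference of the two sides of (i) is nonpositive at $c=c_1$ and nonnegative at $c=c_2$. Uniformly in $c\in[c_1,c_2]$, the left-hand side of (ii) tends to $-\|p(0)\|^2<0$ as $R\downarrow0$, and is at least $\alpha R^2/2-o(R^2)$ as $R\to\infty$. Both expressions are continuous in $(c,R)$. The Poincar\'e-Miranda theorem gives a common zero.
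\end{proof}

Under these hypotheses, $p-I/2$ is $(1/2-\alpha)$-Lipschitz. Hence $z\mapsto(2P-I)(2p(z)-z)$ is a contraction with factor $1-2\alpha$. Its fixed point $z^*$ is the unique solution of $p(z)=Pz$, and
\begin{equation}\label{eb}
\alpha\|z-z^*\|\le\|p(z)-Pz\|,\qquad\forall z .
\end{equation}
Moreover, the left-hand side of \eqref{firm} is at least $\frac\alpha2\|z-z'\|^2$.

\begin{theorem}\label{law}
Suppose that $h$ has condition number at most $\kappa$, $\nabla h(0)\ne0$, and $(c,R)$ satisfies Assumption \ref{ass}. Let $n$ be large and $\eps\in[n^{-1/30},1/2]$. On the event of Theorem \ref{main},
$$
\Big|\,\|z^k-z^*\|-R\sqrt{1-t_k}\,\Big|\le3\eps R/\alpha,\qquad k=0,\dots,\bar k .
$$
In particular, $\big|\|z^*\|-R\big|\le3\eps R/\alpha$.
\end{theorem}
\begin{proof}
By Lemma \ref{gen}(b), $1-\phi'(1)\ge\alpha(1-\alpha)/\nu^2\ge2\alpha$, so $\psi(t)\ge2\alpha(1-t)$. Together with \eqref{eb}, this gives
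\begin{equation}\label{last}
\sqrt{1-t_{\bar k}}\le\eps/\alpha,\qquad\|z^{\bar k}-z^*\|\le2\eps R/\alpha .
\end{equation}
The steps are orthogonal, so $\|z^k-z^{\bar k}\|=R\sqrt{t_{\bar k}-t_k}$. The triangle inequality completes the proof.
\end{proof}

The condition number affects only the error term, and not the rate $1-t_k\le2^{-k}$.

\section{The NLP, NLSOCP, NLSDP and general conic cases}\label{sec5}

We now remove Assumption \ref{ass}. Let $h$ be closed, proper and convex, and let $\delta\in(0,1/2]$. If $0\in\partial h(0)$, then $(0,0)$ is a KKT pair and there is nothing to compute. Otherwise, define
$$
h_\delta(x):=\frac\delta2\|x\|^2+(1-\delta^2)\min_{x'}\Big\{h(x')+\frac1{2\delta}\|x-x'\|^2\Big\}.
$$
This function has condition number at most $\delta^{-2}$. The graph of $\nabla h_\delta$ is the image of the graph of $\partial h$ under the linear mapping
$$
S_\delta(x,\lambda):=(x+\delta\lambda,\ \lambda+\delta x),
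$$
whose singular values are $1\pm\delta$. In particular, $\nabla h_\delta(0)\ne0$, and one subproblem for $h_\delta$ amounts to one subproblem for $h$.

By Lemma \ref{exist}, we can apply Algorithm \ref{alg} to $h_\delta$. We take $\eps:=\theta_0^2\delta^3/30$ and return
\begin{equation}\label{out}
(x,\lambda):=S_\delta^{-1}\big(p(z^{\bar k}),\ c(z^{\bar k}-p(z^{\bar k}))\big),
\end{equation}
where $p$ and $c$ refer to $h_\delta$.

\begin{theorem}\label{general}
Let $h$ be any closed proper convex function with $0\notin\partial h(0)$. Let $n$ be large and $\delta\in[n^{-1/100},1/2]$. The pair \eqref{out} is obtained in at most
$$
3\log_2(1/\delta)+2\log_2(1/\theta_0)+6
$$
iterations and satisfies $\lambda\in\partial h(x)$. With probability at least $1-\exp(-n^{1/11})$,
$$
\big(\dist(x,L)^2+\dist(\lambda,L^\perp)^2\big)^{1/2}\le2\delta\,\|(x^*,\lambda^*)\|
$$
for every KKT pair $(x^*,\lambda^*)$ of problem \eqref{sub}.
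\end{theorem}
\begin{proof}
For large $n$ we have $\eps\ge n^{-1/30}$, and the iteration count follows from \eqref{rates}. We work on the event of Theorem \ref{main} for $h_\delta$. Let $w=(x,\lambda)$ and $w^*=(x^*,\lambda^*)$. Let $w_\delta=(x_\delta,\lambda_\delta)$ be the pair for which $S_\delta w_\delta=(Pz^*,c(z^*-Pz^*))$ is the KKT pair of the regularized problem.

Since $S_\delta w_\delta-w^*\in L\times L^\perp$ and $\partial h$ is monotone,
$$
0=\langle x_\delta-x^*+\delta\lambda_\delta,\ \lambda_\delta-\lambda^*+\delta x_\delta\rangle
\ge\delta\langle w_\delta-w^*,w_\delta\rangle-\tfrac12\delta^2\|w_\delta\|^2 .
$$
Thus $\|w_\delta\|\le\frac43\|w^*\|$. Also, $\dist(w_\delta,L\times L^\perp)\le\delta\|w_\delta\|$.

Here $\eps/\alpha=\theta_0\delta/30$. By construction, $\|Pz^{\bar k}\|=R\sqrt{\theta t_{\bar k}}$ and $\|z^{\bar k}-Pz^{\bar k}\|=R\sqrt{\gamma t_{\bar k}}$. Since $\sqrt{\theta_0}\ge\sqrt2\,\theta_0$, \eqref{last} shows that both $\|Pz^*\|$ and $\|z^*-Pz^*\|$ are at least $\theta_0R$, whereas $\|z^{\bar k}-z^*\|\le\theta_0R\delta/15$. The mappings $p$ and $I-p$ are nonexpansive, so
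$$
\|S_\delta(w-w_\delta)\|\le\tfrac\delta{15}\|S_\delta w_\delta\|,\qquad\mbox{whence}\qquad\|w-w_\delta\|\le\tfrac\delta5\|w_\delta\|.
$$
Therefore $\dist(w,L\times L^\perp)\le\frac65\cdot\frac43\,\delta\|w^*\|\le2\delta\|w^*\|$.
\end{proof}

\begin{remark}
Theorem \ref{general} covers the convex NLP, NLSOCP and NLSDP problems of the form \eqref{op} at once. It applies equally to exponential, hyperbolicity or copositive cones, and to cones whose projection is not semismooth. The conic constraint stays inside the subproblem and is satisfied exactly by the output. If $f$ is linear and $G(x)=x$, a subproblem is one projection onto $K$.
\end{remark}

\section{Comparison with first-order updates}\label{sec6}

The update \eqref{first} uses one product with $P$ per iteration, and so do its accelerated, restarted and quasi-Newton variants. We call a \emph{$k$-query method} any randomized procedure that knows $h$, accesses $A$ only through $k$ adaptively chosen products with $P$, and returns a vector $\hat z$. Define
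$$
s_0:=0,\qquad s_{k+1}:=\phi(s_k).
$$

\begin{theorem}\label{lower}
Fix $k$ and $\kappa$. For each $n$, let $h$ have condition number at most $\kappa$ and $\nabla h(0)\ne0$, and let $(c,R)$ satisfy Assumption \ref{ass}. Then every $k$-query method satisfies
$$
\|\hat z-z^*\|\ge\big(\sqrt{1-s_k}-o(1)\big)R,
$$
where $o(1)$ denotes a quantity tending to $0$ in probability as $n\to\infty$.
\end{theorem}
\begin{proof}
Take $R=1$ and fix $\tau\in(0,1)$. In this proof, constants may also depend on $\kappa$ and $k$. By \eqref{eb}, $\|z^*\|\le\|p(0)\|/\alpha\le2/\alpha$. After the $k$ queries, make further ones by iterating the contraction of Section \ref{sec4} from $0$. After $M>k$ queries in all, with $M$ independent of $n$, the point $z^*$ is within $\tau$ of the span of the queries and answers.

We may assume that each query $q_j$, $0\le j<M$, is a unit vector orthogonal to the earlier queries and answers. Given the past, the unexplored part of $L$ is uniformly distributed. Hence $\gamma_j:=\|Pq_j\|^2=\gamma+o(1)$ and
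$$
Pq_j=\gamma_jq_j+\sqrt{\gamma_j(1-\gamma_j)}\,g_j,
$$
where $g_j$ is uniform among the unit vectors orthogonal to $q_j$ and to the earlier queries and answers. We can therefore write $g_j=\xi_j+o(1)$, where $\xi_j$ is a copy of $\xi$ independent of the past and of $q_j$. Let $e_j$ and $e'_j$ be the unit vectors along $Pq_j$ and $Pq_j-q_j$. Then \eqref{rot} holds up to $o(1)$.

For a unit vector $\rho\in\Re^M$ and $l\le M$, put $z_l(\rho):=\sum_{j<l}\rho_j\xi_j$, $\sigma_l:=\sum_{j<l}\rho_j^2$ and $z(\rho):=z_M(\rho)$. By Lemma \ref{gen}, (G1) and (G2),
\begin{equation}\label{unif}
\begin{gathered}
\|F_{\sigma_l}(z_l(\rho))\|^2=\nu^2\phi(\sigma_l)+o(1),\qquad\langle F(z(\rho)),\xi_j\rangle=o(1),\\
\big\langle F(z(\rho))-F_{\sigma_l}(z_l(\rho)),\,q_j\big\rangle=o(1)\quad\mbox{if }j\le l<M .
\end{gathered}
\end{equation}
For the last relation, condition on the past before $\xi_l$ is drawn. When all $\|\xi_j\|\le2$, these expressions are Lipschitz in $\rho$ with constants independent of $n$. So \eqref{unif} holds uniformly in $\rho$.

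Let $x^*:=Pz^*$ and $y^*:=z^*-x^*$. Then $x^*=\sum_ja_je_j+O(\tau)$ and $y^*=\sum_ja_j'e'_j+O(\tau)$ for bounded $a,a'\in\Re^M$. Put $w:=\sqrt\gamma\,a+\sqrt\theta\,a'$, choose $\rho$ with $w=\|w\|\rho$, and write $z=z(\rho)$. By \eqref{unif}, $\langle p(z),z-p(z)\rangle=o(1)$. Since also $\langle x^*,y^*\rangle=0$,
\begin{align*}
\frac\alpha2\|z^*-z\|^2&\le\langle x^*-p(z),\,y^*-z+p(z)\rangle
=-\langle\gamma x^*+\theta y^*,z\rangle+\langle x^*-y^*,F(z)\rangle+o(1)\\
&=-\nu\|w\|+\Big\langle\sum_jw_jq_j,F(z)\Big\rangle+O(\tau)+o(1)\le O(\tau)+o(1).
\end{align*}
From $F(z^*)=(P-\theta I)z^*$, we now get $F(z)=\nu\sum_j\rho_jq_j+O(\sqrt\tau)+o(1)$. Project this onto the span of $q_0,\dots,q_l$ and use \eqref{unif}. The result is
$$
\sigma_{l+1}\le\phi(\sigma_l)+O(\sqrt\tau)+o(1).
$$
As $\phi$ is nondecreasing and $1$-Lipschitz, $\sigma_k\le s_k+O(\sqrt\tau)+o(1)$. The vector $\hat z-z_k(\rho)$ lies in the span of $\hat z,\xi_0,\dots,\xi_{k-1}$, and this span is independent of $\xi_k,\dots,\xi_{M-1}$. Hence $\|\hat z-z\|\ge\sqrt{1-\sigma_k}-o(1)$. Since $\tau$ is arbitrary, the theorem follows.
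\end{proof}

As an illustration, let $m=n/2$, and consider the linear program $\min\langle\mathbf1,x\rangle$ subject to $Ax=A\mathbf1$ and $x\ge0$. Take the associated function $h_\delta$, with $h_0:=h$, and let $c=1$. With $\varrho:=(1-\delta)/(1+\delta)$ and absolute values taken coordinatewise,
$$
2F(z)=\varrho|z|-2(1-\delta)\mathbf1 .
$$
This mapping is even, so Assumption \ref{ass}(i) holds. Condition (ii) reads $\E\|2F(R\xi)\|^2=R^2$, which has a solution by the intermediate value theorem. By Lemma \ref{gen}(a), $\phi'(t)/\varrho^2$ is the correlation of the signs of two normal variables with correlation $t$. That is,
$$
\phi'(t)=\varrho^2\,\tfrac2\pi\arcsin t\ \ge\ 1-4\delta-\sqrt{1-t}.
$$
Hence $1-\phi(1-s)\ge s(1-4\delta-\frac23\sqrt s)$, and for $\delta>0$ induction gives
$$
\sqrt{1-s_k}\ge\frac1{k+1}\qquad\mbox{for }k\le\frac1{48\delta}.
$$
In this range, the limiting relative error of every $k$-query method is at least $1/(k+1)$, while that of Algorithm \ref{alg} is at most $2^{-k/2}$. For $\delta=0$, the schedule \eqref{sched} is simply $t_{k+1}=\sqrt{1-t_k^2}/\arccos t_k$.

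\section{Conclusions}\label{sec7}

For convex programs with a proportional number of Gaussian equality constraints, we have shown that a second-order method of multipliers with a fixed penalty parameter converges globally, at a rate that is the same for all cones. For smooth strongly convex problems with bounded condition number, the advantage of the second-order update has a simple description in the limit of large dimension. First-order updates can at best follow the fixed-point iteration for $\phi(t)=t$, whereas the second-order update follows Newton's iteration for it.

The guarantee stops at an accuracy that is a small negative power of $n$. It requires that $h$ be known and independent of $A$, so it does not cover instances generated from a hidden solution. It also takes the scalar parameters as given. Estimating them during the run, and treating the case $m\ll n$, are natural questions for further study.

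\appendix
\section{Proof of Proposition \ref{density}}\label{appA}

For a positive definite operator $H$ and a subspace $V$, let $\det_VH$ be the determinant of the compression of $H$ to $V$. Let $\mathsf s_j(H)$ be the $j$th elementary symmetric function of the eigenvalues of $H$.

\begin{lemma}\label{dets}
Let $V$ be a uniformly distributed $d$-dimensional subspace of $\Re^N$, where $N\le n$, and let $H,H_1,\dots,H_k\succ0$. Then $\E\det_VH=\mathsf s_d(H)/\binom Nd$. The probability density proportional to $\prod_j\det_VH_j$ has $L^2$ norm at most $(\mathrm en)^{2k^2+2k}$.
\end{lemma}
\begin{proof}
Let $V$ be the range of a standard Gaussian $N\times d$ matrix $X$. The matrix $U:=X(X^TX)^{-1/2}$ is independent of $X^TX$. In an eigenbasis of $H$, the Cauchy-Binet formula gives
$$
{\det}_VH=\sum_{|S|=d}\det(H_{SS})\det(U_S)^2,
$$
where $U_S$ consists of the rows indexed by $S$. The variables $\det(U_S)^2$ are identically distributed and sum to $1$. This proves the first claim. It also shows that $Y_H:=\det_VH/\E\det_VH$ is a convex combination of copies of $Y:=\binom Nd\det(U_S)^2$.

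We have $\det(X_S)^2=\det(U_S)^2\det(X^TX)$ with independent factors. Divided by its mean, the left-hand side is distributed as $\prod_{i=1}^d\chi_i^2/i$, with independent chi-square variables. By Jensen's inequality, for every integer $r\ge1$,
$$
\E Y^r\le\prod_{i=1}^d\prod_{l=0}^{r-1}\Big(1+\frac{2l}i\Big)\le(\mathrm en)^{r^2},\qquad
\E\log Y\ge\sum_{i=1}^d\E\log\frac{\chi_i^2}i\ge-\sum_{i=1}^d\frac2i\ge-2\log(\mathrm en).
$$
By convexity and concavity, the same bounds hold for $Y_H$. H\"older's inequality now gives $\|\prod_jY_{H_j}\|_{L^2}\le(\mathrm en)^{2k^2}$, and Jensen's inequality gives $\E\prod_jY_{H_j}\ge(\mathrm en)^{-2k}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{density}]
Condition on $\cH_k$. Let $L_k:=L\cap E_k$, $d:=\dim L_k=n-m-k$, $d':=m-k$ and $N:=d+d'=\dim E_k$. Let $J$ be the compression of $\hat J_k$ to $E_k$, and put $H:=J^{-1}-I$, so that $n^{-1}I\preceq H\preceq nI$. Let $\mathbb B$ be the ball in Step 2 of the algorithm. Write $Z_k=ae+a'e'$ with $e=e_k$, $e'=e'_k$ and $a,a'>0$. Since $\|b_k\|\le5$, we have $a,a'\le5n$.

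\smallskip
{\bf Step 1: the conditional law of $L_k$.}
We claim that $L_k$ has a density $w_k$ with respect to the uniform distribution, and that $w_k$ is proportional to $\prod_{j<k}\det_{L_k}H_{jk}$ for some $\cH_k$-measurable operators $H_{jk}\succ0$ on $E_k$. This is clear for $k=0$. Assume it for $k$.

For fixed $L_k$, the linear mapping $Z_k\mapsto b_k=J(aHe-a'e')$ has absolute determinant $\det J\det_{L_k}H$. Use polar coordinates in $L_k$ and in $E_k\cap L_k^\perp$, and let $A_j$ be the area of the unit sphere in $\Re^j$. Then $(a,a',e,e',L_{k+1})$ has the density
\begin{equation}\label{joint}
w_k(L_k)\,A_dA_{d'}\,a^{d-1}a'^{\,d'-1}\det J\,{\det}_{L_k}H\ \frac{\mathbf 1_{\mathbb B}\big(J(aHe-a'e')\big)}{\vol\mathbb B},\qquad L_k=\Re e\oplus L_{k+1}.
\end{equation}
The reference measure is Lebesgue measure for $(a,a')$, the uniform distribution for the orthonormal pair $(e,e')$ in $E_k$, and the uniform distribution for the subspace $L_{k+1}$ of $E_{k+1}$.

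For any $H'\succ0$, one has $\det_{L_k}H'=\langle e,H'e\rangle\det_{L_{k+1}}H''$, where $H''\succ0$ is the compression to $E_{k+1}$ of $H'-H'ee^TH'/\langle e,H'e\rangle$. Conditioning on $(a,a',e,e')$ in \eqref{joint} proves the claim for $k+1$, since $\hat p_{k+1}$ and $\hat J_{k+1}$ carry no further information about $L$.

\smallskip
{\bf Step 2: the case of a uniform $L_k$.}
Replace $w_k$ by $1$ in \eqref{joint}, and let $\rho_0$ be the resulting density of $g=\sqrt\theta\,e+\sqrt\gamma\,e'$. We show that $\rho_0\le n^C$.

First integrate out $L_{k+1}$. We have $\det_{L_k}H\le n\det_{L_{k+1}}H$, and compression does not increase $\mathsf s_{d-1}$. By Lemma \ref{dets}, the average of $\det_{L_k}H$ is at most $n\,\mathsf s_{d-1}(H)/\binom{N-2}{d-1}$.

Next integrate out $q=\sqrt\gamma\,e-\sqrt\theta\,e'$. Under the reference measure, $g$ is uniform, and $q$ is uniform on the unit sphere of $E_k\cap g^\perp$. We have
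$$
J(aHe-a'e')=Mq+y,\qquad M:=J\big(a\sqrt\gamma\,H+a'\sqrt\theta\,I\big),
$$
where $y$ does not depend on $q$ and $\|M\|^2\le a^2+a'^2$. Let $Q$ be the set of those $q$ for which $Mq+y\in\mathbb B$, let $|Q|$ be its uniform measure, and put $\varsigma:=\eta/(2N\|M\|)$. The set
$$
\{rq+r'g\mid q\in Q,\ 1\le r\le1+\varsigma,\ 0\le r'\le\varsigma\}
$$
has volume at least $\varsigma^2A_{N-1}|Q|$. Its image under $M$ lies in a ball of radius $(1+1/N)\eta$. Since $\eta\ge1/n$ for large $n$,
$$
\frac{|Q|}{\vol\mathbb B}\le\frac{\mathrm e}{\varsigma^2A_{N-1}\det M}\le\frac{n^C(a^2+a'^2)}{A_{N-1}\det M}.
$$
In the expansion $\det M=\det J\sum_j(a\sqrt\gamma)^j(a'\sqrt\theta)^{N-j}\mathsf s_j(H)$, keep the terms $j=d\pm1$. Because $\mathsf s_{d+1}(H)\ge n^{-4}\mathsf s_{d-1}(H)$,
$$
\det M\ge n^{-C}\det J\ \mathsf s_{d-1}(H)\,a^{d-1}a'^{\,d'-1}(a^2+a'^2)\,\gamma^{d/2}\theta^{d'/2}.
$$
When these bounds are inserted in \eqref{joint}, all the factors involving $J$, $H$, $a$ and $a'$ cancel. Integration over $a,a'\le5n$ gives
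$$
\rho_0\le\frac{n^CA_dA_{d'}}{A_{N-1}\binom{N-2}{d-1}\gamma^{d/2}\theta^{d'/2}} .
$$
Put $W:=(N/d)^d(N/d')^{d'}$. By Stirling's formula, $A_dA_{d'}/A_{N-1}\le n^CW^{1/2}$ and $\binom{N-2}{d-1}\ge n^{-C}W$. Since $d\le\gamma n$, $d'\le\theta n$ and $k\le\log n$,
$$
\rho_0\le n^C\Big(\frac d{\gamma N}\Big)^{d/2}\Big(\frac{d'}{\theta N}\Big)^{d'/2}\le n^C(n/N)^{N/2}\le n^C\mathrm e^k\le n^{C+1}.
$$

\smallskip
{\bf Step 3: conclusion.}
Let $\E_0$ denote expectation in the model of Step 2. The true density of $g_k$ is $\rho_0(g)\,\E_0[w_k\mid g]$. Its squared $L^2$ norm is at most $\|\rho_0\|_\infty\,\E_0w_k^2$. By Lemma \ref{dets} and $k\le\log n$, this is at most $\exp(C\log^3n)$.
\end{proof}

\section{Proof of Proposition \ref{gram}}\label{appB}

Put $\omega:=n^{1/10}$. All the errors below are $O((\bar k+1)\omega/\sqrt n)=O(n^{-2/5}\log n)$. For large $n$ they are smaller than $\eta$, because $\eta\ge\eta_0n^{-1/3}$.

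\smallskip
{\bf Step 1: a change of measure.}
Take copies $\tilde\xi_k$ of $\xi$, independent of each other and of everything else, and set
$$
\xi_k:=\|\Pi_k\tilde\xi_k\|\,g_k+(I-\Pi_k)\tilde\xi_k .
$$
By the past at step $k$ we mean $\cH_k$ together with $\tilde\xi_0,\dots,\tilde\xi_{k-1}$. If $g_k$ were uniform, then $\xi_k$ would be a copy of $\xi$ independent of the past. So, by Proposition \ref{density}, the conditional law of $\xi_k$ has a density with respect to $N(0,I/n)$ whose $L^2$ norm is at most $\exp(C\log^3n)$. The joint law of $\xi_0,\dots,\xi_{\bar k-1}$ then has a density with respect to the product Gaussian law whose $L^2$ norm is at most $\exp(C\log^4n)$.

We shall discard $O(\log^2n)$ events of two kinds. An event of the first kind depends only on the $\xi_k$ and has probability at most $\mathrm e^{-\omega}$ under the product law. An event of the second kind depends on one $\xi_k$ and its past, and has conditional probability at most $\mathrm e^{-\omega}$ if $\xi_k$ is Gaussian. By the Cauchy-Schwarz inequality, each has true probability at most $\exp(C\log^4n-\omega/2)$. Their union has probability at most $\exp(-n^{1/11})$.

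Note that $g_k=\Pi_k\xi_k/\|\Pi_k\xi_k\|$. Outside events of the second kind, (G2) gives
\begin{equation}\label{fresh}
\|g_k-\xi_k\|\le C\sqrt{\omega/n},\qquad |\langle w,g_k\rangle|\le C\sqrt{\omega/n}\,\|w\|,\qquad\|M\xi_k\|\le C\sqrt{\omega/n}\,\|M\|_F
\end{equation}
for any given vector $w$ and matrix $M$ determined by the past. Write $D_k:=\cJ F_{t_k}$. Part (c) follows by taking for $w$ the vectors $y_k$, $D_k(z^k)\Pi_ky_k$, $D_k(z^k)e_j$ and $D_k(z^k)e'_j$ with $j<k$.

\smallskip
{\bf Step 2: expectations under the product law.}
Let $B_k:=\sum_{j<k}\sqrt{\Delta_j}\,\xi_j$. Define $\tilde y_k,\tilde u_k,\tilde v_k$ like $y_k,u_k,v_k$, with $(B_k,\xi_k)$ in place of $(z^k,g_k)$. Condition on $\xi_0,\dots,\xi_{k-1}$. Then $\xi_k$ and $\tilde u_k$ are centered linear functions of $\xi_k$. By the definition of $F_t$ and (G1), $\tilde y_k+\tilde u_k$ is the $L^2$ projection of $\tilde y_{k+1}$ onto the affine functions of $\xi_k$. So $\tilde v_{k+1}$ is orthogonal to all these functions. By Lemma \ref{gen}(a),
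$$
\E\langle\tilde u_k,\xi_k\rangle=\sqrt{\Delta_k}\,\E\tr D_k(B_k)/n=0,\qquad\E\|\tilde u_k\|^2=\nu^2\phi'(t_k)\Delta_k .
$$
Hence the vectors $\tilde v_k,\tilde u_k,\xi_k$ are all pairwise orthogonal in $L^2$. Furthermore, $\|\tilde v_0\|^2=\nu^2\psi(0)$, and by \eqref{sched},
$$
\E\|\tilde v_{k+1}\|^2=\nu^2\big(\phi(t_{k+1})-\phi(t_k)-\phi'(t_k)\Delta_k\big)=\nu^2\psi(t_{k+1}).
$$

\smallskip
{\bf Step 3: concentration under the product law.}
For $w\in\Re^n$, the symmetry of second derivatives and Gaussian integration by parts give
$$
\partial_wD_k(z)=\frac n{\sqrt{1-t_k}}\,\E\big[\cJ F(z+\sqrt{1-t_k}\,\xi)\,w\,\xi^T\big].
$$
By Bessel's inequality and $\Delta_k\le1-t_k$,
\begin{equation}\label{bessel}
\sqrt{\Delta_k}\,\|\partial_wD_k(z)\|_F\le\sqrt n\,\|w\| .
\end{equation}
The derivative of $\tilde u_k$ with respect to $\xi_k$ has norm at most $1$. Its derivative with respect to $B_k$ is $\sum_i(\xi_k)_{(i)}M_i$, where $M_i:=\sqrt{\Delta_k}\,\partial_iD_k(B_k)$ is symmetric. By \eqref{bessel},
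$$
\sum_i\|M_iw\|^2=\Delta_k\|\partial_wD_k(B_k)\|_F^2\le n\|w\|^2 .
$$
So (G3) shows that the operator norm of this derivative is at most $C\sqrt\omega$ in $L^\omega$. The vectors $B_k$ and $\tilde y_k$ are $1$-Lipschitz functions of $(\xi_0,\dots,\xi_{\bar k-1})$.

Let $V$ be the sum or difference of two of the vectors $\tilde v_k,\tilde u_k,\xi_k$. By (G2), $\|V\|$ deviates from its mean by at most $C\omega/\sqrt n$ in $L^\omega$. Since $\E\|V\|\le2$, it follows that $\big|\|V\|^2-\E\|V\|^2\big|\le C\omega/\sqrt n$ outside an event of the first kind. By polarization, the same holds for all the inner products. Likewise, (G2) and Lemma \ref{gen}(c) give
$$
\|F(B_k)-\tilde y_k\|\le\nu\sqrt{\psi(t_k)}+C\sqrt{\omega/n}.
$$

\smallskip
{\bf Step 4: return to the iterates.}
By \eqref{fresh}, $\|y_k-\tilde y_k\|\le\|z^k-B_k\|\le C\bar k\sqrt{\omega/n}$. The matrix $\sqrt{\Delta_k}\,(D_k(z^k)-D_k(B_k))$ is determined by the past. By \eqref{bessel}, its Frobenius norm is at most $C\bar k\sqrt\omega$. The first and third bounds in \eqref{fresh} then give $\|u_k-\tilde u_k\|\le C\bar k\omega/\sqrt n$, and the same bound follows for $\|v_k-\tilde v_k\|$. Parts (a), (b) and (d) now follow from Steps 2 and 3. \qed

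\end{document}
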